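# Random star graph states, edge condensation and sums of Tracy–Widom variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginals of random graph states lead to the laws generated from the Marchenko–Pastur distribution by classical and free multiplicative convolutions. We show that each of these laws has mass $\varepsilon^{3r/2+o(1)}$ within distance $\varepsilon$ of its upper edge, where $r$ is a positive integer given by an explicit recursion. Fuss–Catalan laws have $r=1$. The exotic law of Collins, Nechita and Życzkowski has $r=2$ and edge $256/\pi-64$. We then determine the edge statistics of a family of Haar unitary graph states with $r=w\geq2$. These are specific marginals of stars with $w$ satellites, one loop on each satellite and at least three loops at the centre. Their largest eigenvalue fluctuates as a sum of $w$ independent Tracy–Widom variables. Their top eigenvalues form clusters located at the sums of points of $w$ independent Airy processes. The leading cluster has an explicit, non-vanishing overlap with a product vector.

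## 1 Introduction

The largest eigenvalue of a reduced density matrix measures how well a bipartite pure state can be approximated by a product state. For the structureless random states of Page [1], this eigenvalue is understood to second order. After rescaling, it approaches the edge of the Marchenko–Pastur law and has Tracy–Widom fluctuations [2]. The same fluctuations occur for products of a fixed number of Ginibre matrices [3], whose limiting spectra are the Fuss–Catalan laws $\pi^{(s)}$.

Collins, Nechita and Życzkowski [4] introduced random states with a prescribed structure. They place a Bell pair on each bond of a graph and a Haar unitary at each vertex, and compute the limiting moments of any marginal from a maximal flow. Besides the Fuss–Catalan laws they found an "exotic" one,
$$\pi^{(1)}\boxtimes(\pi^{(1)}\times\pi^{(1)}),$$
and observed that any combination of the free and classical convolutions $\boxtimes$ and $\times$ can occur.

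Related moment formulas were later obtained for random tensor networks [5, 6], and series–parallel networks were shown to produce laws of this kind [7, 8]. The sharpest result we know on the largest eigenvalue is due to Xu, Fu, Qiao and Tao [9]. For connected loopless Gaussian networks, they prove that it converges in probability to the edge of the limiting law. This leaves open both the shape of the edge and the fluctuations around it.

We ask whether exotic graph states belong to the same edge universality class as generic states. In general they do not, and we prove two results.

First, we determine the edge exponent of every law generated from $\pi^{(1)}$ by $\boxtimes$ and $\times$. It is always an integer multiple of $3/2$, and it can jump as the graph grows. For instance, $\pi^{(s)}\boxtimes(\pi^{(1)}\times\pi^{(1)})$ has exponent $3$ for $s\leq6$ and exponent $3/2$ for $s\geq7$.

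Second, we find the joint limit law of the top eigenvalues for the star marginals of Section 2.2, which have one loop on each of $w\geq 2$ satellites and $\ell\geq3$ loops at the centre. For $w=2$ the limiting spectrum is the exotic law, and the result reads
$$N^{4+\ell}\lambda_{\max}\approx\Big(\frac{256}{\pi}-64\Big)\Big(1+\frac{7-2\pi}{4-\pi}\,\frac{\mathrm{TW}+\mathrm{TW}'}{(2N^2)^{2/3}}\Big),$$
where $\mathrm{TW},\mathrm{TW}'$ are independent GUE Tracy–Widom variables. The example drawn in [4] has the same limiting spectrum but $\ell=1$, and our fluctuation theorem does not cover it.

The underlying mechanism has precedents. A free convolution can inherit a sufficiently thin edge from one of its factors, and its extreme eigenvectors then partially localize. This was shown by Lee and Schnelli for deformed Wigner matrices [10] and by Kwak, Lee and Park for sample covariance matrices [11]. Similar transitions occur for random walks on free products [12, 13].

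In a graph state the thin edge is created by the graph itself, and those matrix results do not apply. The central matrix acts on only some of the tensor factors, so the self-consistent equation is matrix valued. Its non-scalar part has size $N^{-1}$, as does the correction imposed by unitarity at the satellites. Both exceed the scale $N^{-4/3}$ of the fluctuations. We control them by Weingarten calculus, and then count eigenvalues exactly along a stochastic flow.

Section 2 introduces the laws and the states. Section 3 describes the edge of the limiting laws. Section 4 develops the integration tools, and Section 5 contains the main result. Section 6 lists open questions.

## 2 Exotic laws and star graph states

### 2.1 The laws

Let $\pi^{(1)}$ be the Marchenko–Pastur law on $[0,4]$, whose moments are the Catalan numbers $\mathrm{Cat}_p$, and let $\pi^{(s)}=(\pi^{(1)})^{\boxtimes s}$. Denote by $\mathcal E$ the smallest family of laws that contains $\pi^{(1)}$ and is closed under $\times$ and $\boxtimes$. Its members have mean one, positive variance and compact support in $[0,\infty)$.

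For $w\geq2$ put $\nu_w=(\pi^{(1)})^{\times w}$ and
$$\theta_w=\sum_{p\geq0}\Big(\frac{\mathrm{Cat}_p}{4^p}\Big)^w,\qquad \theta_w'=\sum_{p\geq0}p\Big(\frac{\mathrm{Cat}_p}{4^p}\Big)^w .$$

**Lemma 2.1.** *We have $\theta_2=16/\pi-4$ and $\theta_2'=4-12/\pi$. For all $w\geq2$, we have $1<\theta_w<2$ and $\theta'_w<0.19$.*

*Proof.* Let $q_p=\binom{2p}{p}^2 16^{-p}\sim1/(\pi p)$. Induction on $n$ gives
$$\sum_{p<n}\frac{q_p}{(p+1)^2}=(16n+4)q_n-4,\qquad \sum_{p<n}\frac{q_p}{p+1}=4nq_n .$$
The limits of these sums are $\theta_2$ and $\theta_2+\theta_2'$. Both $\theta_w$ and $\theta'_w$ decrease with $w$. ∎

### 2.2 The states

Consider a star with $w\geq2$ satellites, each joined to the centre by one bond. Attach one loop to each satellite and $\ell\geq1$ loops to the centre. Every bond, including every loop, carries a maximally entangled state on $\mathbb C^N\otimes\mathbb C^N$. An independent Haar unitary acts on all the subsystems of each vertex.

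At satellite $i$ we keep two subsystems, forming a space $S_i$, and trace out the third, denoted $P_i$. At the centre we keep $\ell$ subsystems, forming $S_0$, and trace out the other $w+\ell$, forming $P_0$. Let $\rho$ be the resulting marginal, and put
$$m=N^2,\qquad n=N^{w+\ell},\qquad X=2w+\ell .$$
By the flow formula of [4], the limiting moments of $N^X\rho$ count non-crossing partitions with $\sigma_0\leq\sigma_i$ for $1\le i\le w$. They are the moments of $\pi^{(1)}\boxtimes\nu_w$, for every $\ell$. The case $w=2$, $\ell=1$ is the exotic graph of [4, Section 6.6].

Throughout, $\operatorname{tr}$ is the normalized trace and $\operatorname{tr}_E$ is the normalized partial trace over $E$. Identity tensor factors are omitted. A Ginibre matrix of size $d$ has independent centred complex Gaussian entries of variance $1/d$.

Let $E_i=\mathbb C^N$ be the space of the $i$-th bond, and put $E=\bigotimes_{i=1}^wE_i$ and $P=\bigotimes_{i=1}^wP_i$. Loops carry fixed vectors, so each vertex acts as a Haar isometry on its remaining bonds. A Haar isometry is the polar part of a Gaussian matrix. We may therefore take independent Ginibre matrices
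$$G_i:P_i\otimes E_i\to S_i\quad(\text{size }m),\qquad G_0:P_0\to E\otimes S_0\quad(\text{size }n),$$
and set
$$W_i=G_i^*G_i,\qquad \Sigma_i=\operatorname{tr}_{P_i}W_i,\qquad \Sigma_0=\operatorname{tr}_{S_0}G_0G_0^* .$$
With $W=\bigotimes_{i=1}^w W_i$, $\Sigma=\bigotimes_{i=1}^w\Sigma_i$ and $A=(\bigotimes_{i=1}^w G_i)\Sigma^{-1/2}$, contracting the bonds gives the exact representation
$$N^X\rho=A\,\Sigma_0^{-1/2}G_0G_0^*\,\Sigma_0^{-1/2}A^* . \tag{1}$$

The matrix $\Sigma_0$ is a Wishart matrix of size $N^w$ with $N^{w+2\ell}$ samples. Standard bounds on Gaussian singular values show that, with probability tending to one, $\|\Sigma_0-1\|=O(N^{-\ell})$ while $\|A\|$ and $\|G_0\|$ are bounded. Hence
$$\|N^X\rho-Y\|=O(N^{-\ell}),\qquad\text{where } Y=AG_0G_0^*A^* . \tag{2}$$
We write $J=A^*A=\Sigma^{-1/2}W\Sigma^{-1/2}$. All these square matrices are almost surely invertible.

## 3 The upper edge of exotic laws

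Let $\mu\in\mathcal E$ have moments $m_p$ and right endpoint $K$. Put
$$\psi(t)=\sum_{p\geq1}m_pt^p,\qquad \eta(t)=\frac{\psi(t)}{1+\psi(t)}=\sum_{p\geq1}b_pt^p .$$
The $b_p$ are the Boolean cumulants. They are nonnegative because $\mu$ is supported on $[0,\infty)$, and $b_1=1$, $b_2>0$. Thus $g(x)=\log\eta(e^x)$ satisfies $g'>1$ and $g''>0$ on $(-\infty,-\log K)$, and $g'\to1$ at $-\infty$.

Let $\varphi_\mu$ be the inverse of $g$, defined on an interval $(-\infty,y_\mu)$. Values at $y_\mu$ are understood as one-sided limits. The multiplicativity of the $S$-transform [14] states that, near $-\infty$,
$$\varphi_{\mu_1\boxtimes\mu_2}(y)=\varphi_{\mu_1}(y)+\varphi_{\mu_2}(y)-y . \tag{3}$$

**Theorem 3.1.** *For every $\mu\in\mathcal E$ there is an integer $r=r(\mu)\geq1$ such that*
$$\mu([K-\varepsilon,K])=\varepsilon^{3r/2+o(1)}\quad(\varepsilon\to0),\qquad m_p=K^pp^{-3r/2+o(1)}\quad(p\to\infty).$$
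*The numbers $K$ and $r$ are computed as follows.*

1. *For $\pi^{(1)}$, $K=4$ and $r=1$.*
2. *Under $\times$, the edges multiply and the integers $r$ add.*
3. *Let $\mu=\mu_1\boxtimes\mu_2$ and $y_*=\min(y_{\mu_1},y_{\mu_2})$. Let $\varphi$ be the right side of (3) on $(-\infty,y_*]$. Then $K=\exp(-\max\varphi)$. If $\varphi'(y_*)\leq0$, then $r=1$. If $\varphi'(y_*)>0$, then*
$$r=\min\{r(\mu_i):y_{\mu_i}=y_*\}\geq2 .$$

We call the last case *condensed*.

*Proof.* Say that $\mu$ has index $\alpha$ if $c_p:=m_pK^{-p}=p^{-\alpha+o(1)}$. This is equivalent to the corresponding tail estimate, because
$$(1-\varepsilon)^p\mu([K(1-\varepsilon),K])\leq c_p\leq\mu([K(1-\varepsilon),K])+e^{-p\varepsilon}.$$
We argue by induction on the construction of $\mu$. Items 1 and 2 are immediate from the moments.

*Index and smoothness.* Let $\alpha\in\{3/2,3,9/2,\dots\}$ and $k=\lfloor\alpha\rfloor$. Say that a function has *type $\alpha$* at a right endpoint if, at distance $\varepsilon$ from it, its $k$-th derivative has modulus $\varepsilon^{\alpha-1-k+o(1)}$ and its lower derivatives are at most $\varepsilon^{-o(1)}$ in modulus.

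Then $\mu$ has index $\alpha$ if and only if $\psi$ has type $\alpha$ at $1/K$. One direction follows by summation. For the other, use that $c_p$ is nonincreasing. Taking $\varepsilon=1/p$ in the series for $\psi^{(k)}$ gives $c_p\leq p^{-\alpha+o(1)}$. Next take $\varepsilon=p^{-1-\kappa}$ with $\kappa>0$. The first $p$ terms are then negligible, and the others sum to at most $Cc_p\varepsilon^{-k-1}$. This gives $c_p\geq p^{-\alpha(1+\kappa)+o(1)}$.

A law of index $\alpha$ has $\psi(1/K)<\infty$, so $y_\mu<0$. By the chain rule, type passes between $\psi$ and $g$. If $\alpha=3/2$, then $\varphi_\mu'(y_\mu)=0$. If $\alpha\geq3$, then $g'$ has a finite limit, and
$$\varphi_\mu^{(k)}=-g^{(k)}/(g')^{k+1}+(\text{a polynomial in }1/g'\text{ and lower derivatives}).$$
In this case $\varphi_\mu$ has type $\alpha$, and $\varphi_\mu^{(k)}<0$ near $y_\mu$. Moreover $\varphi_\mu''\leq-c<0$ near $y_\mu$, since $g''$ is the variance of the distribution $b_pt^p/\eta(t)$. Conversely, the same formula shows that inversion preserves type $\alpha\geq 3$ whenever the first derivative has a positive limit.

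*Proof of item 3.* The function $\varphi$ is strictly concave, and $\varphi'\to1$ at $-\infty$. If some factor has $y_{\mu_i}=y_*$ and $r(\mu_i)=1$, then $\varphi'(y_*)<0$, because the derivative for the other factor is less than one. There are three cases.

- Suppose $\varphi'(y_*)>0$. Every factor with endpoint $y_*$ then has index at least $3$. Let $\alpha$ be the least of these indices. The leading singularities have the same sign and cannot cancel. A factor with a larger endpoint is analytic at $y_*$. So $\varphi$ and its inverse have type $\alpha$.
- Suppose $\varphi'(y_*)<0$. Then $\varphi$ has a nondegenerate interior maximum, and the inverse of its increasing branch has type $3/2$.
- Suppose $\varphi'(y_*)=0$. Again the factors with endpoint $y_*$ have index at least $3$, so $c\leq-\varphi''(y_*-\varepsilon)\leq\varepsilon^{-o(1)}$. Hence $\varphi'(y_*-\varepsilon)=\varepsilon^{1+o(1)}$, and the inverse has type $3/2$.

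In each case (3) continues $\psi$ analytically along $(0,e^{\max\varphi})$, and a derivative diverges at the end of this interval. Pringsheim's theorem identifies that end with $1/K$. The type gives the index. ∎

**Corollary 3.2.** *Let $w\geq2$ and $s\geq1$ be integers, and let $\mu=\pi^{(s)}\boxtimes\nu_w$. If $s<\theta_w/\theta_w'$, then $r(\mu)=w$ and $K=4^w\theta_w^s$. Otherwise $r(\mu)=1$.*

*Proof.* Write $e^y=u/(1+u)$. Then $\varphi_{\pi^{(1)}}(y)-y=-\log(1+u)$ for $u\leq1$, and the derivative of this expression in $y$ is $-u$. The endpoint for $\nu_w$ is $u_*=\theta_w-1<1$, where $\varphi_{\nu_w}'=u_*\theta_w/\theta_w'$.

Add the factors $\pi^{(1)}$ one at a time. As long as the earlier steps were condensed, the derivative tested at step $s$ is $u_*(\theta_w/\theta_w'-s)$. Once $r=1$, it stays equal to $1$ by item 3. ∎

For $w=2$ the threshold is $(4-\pi)/(\pi-3)$. It lies between $6$ and $7$ precisely because $25/8<\pi<22/7$. In particular, the exotic law has $r=2$ and $K=256/\pi-64\approx17.487$.

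## 4 Tools for unitary and Gaussian integration

We write $\|f\|_q=(\operatorname{tr}|f|^q)^{1/q}$ and $f^\circ=f-\operatorname{tr}f$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_{\rm HS}$ is the unnormalized Hilbert–Schmidt norm. The number of negative eigenvalues of a Hermitian matrix $L$ is $\operatorname{neg}L$.

### 4.1 Wishart matrices

We use two known facts.

**Theorem 4.1.** *Let $\lambda_1\geq\dots\geq\lambda_m$ be the eigenvalues of $G^*G$, where $G$ is a Ginibre matrix of size $m$.*

1. *([15, 16]) For fixed $k$, the variables $(2m)^{2/3}(\lambda_j/4-1)$, $j\leq k$, converge jointly in law to the top $k$ points of the Airy point process.*
2. *([17], and [18] near the hard edge) For every $\varepsilon>0$, with probability tending to one, the Kolmogorov distance between the empirical law of the $\lambda_j$ and $\pi^{(1)}$ is at most $m^{-1+\varepsilon}$.*

### 4.2 Weingarten estimates for partial traces

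For $1\le i\le w$, let $(\xi_{i,k})_{k\leq m}$ be independent Haar orthonormal bases of $P_i\otimes E_i$. We identify a deterministic real array $g$ on $[m]^w$ with the random operator
$$\sum_{\mathbf k}g(\mathbf k)\bigotimes_i\xi_{i,k_i}\xi_{i,k_i}^* .$$
Every array has an orthogonal decomposition $g=\sum_{I\subseteq[w]}g_I$, where $g_I$ depends only on the indices in $I$ and has average zero in each of them.

We use the Weingarten formula, as recalled in [4, Section 4], together with the bound $|\mathrm{Wg}(m,\omega)|\leq C_qm^{-q-|\omega|}$ for $\omega\in\mathcal S_q$ [19]. Here $|\omega|$ is the length of $\omega$ in transpositions.

**Lemma 4.2.** *For every even $q$,*
$$\mathbb E\|\operatorname{tr}_Eg_I\|^q\leq C_qN^{|I|}\big(N^{-|I|}\|g\|_2\big)^q .$$

*Proof.* Work on the factors in $I$, and expand $\mathbb E\operatorname{Tr}(\operatorname{Tr}_Eg_I)^q$. Let $\gamma$ be the full cycle in $\mathcal S_q$. For each $i\in I$, the Weingarten formula gives a sum over pairs $(\omega,\tau)$ with coefficient of modulus
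$$N^{2q-|\omega^{-1}\gamma|-|\omega|}\,|\mathrm{Wg}(m,\omega^{-1}\tau)|\leq C_qN^{-(q-1)}.$$
The $i$-th indices of the $q$ copies of $g_I$ are identified along the cycles of $\tau$ and summed. If some $\tau$ has a fixed point, the sum vanishes. Otherwise every index occurs in at least two copies, and repeated use of the Cauchy–Schwarz inequality bounds the sum by $(N^{|I|}\|g_I\|_2)^q$. Normalizing the partial trace completes the proof. ∎

Thus, for any $\varepsilon>0$ and outside an event of probability smaller than any power of $1/N$,
$$\|\operatorname{tr}_Eg_I\|\leq N^{-|I|+\varepsilon}\|g\|_2,\qquad \max_{i,k}\|\operatorname{tr}_{E_i}\xi_{i,k}\xi_{i,k}^*\|\leq N^\varepsilon/m . \tag{4}$$
The second bound follows by applying the lemma to indicator arrays.

**Lemma 4.3.** *Consider a single space $P\otimes E=\mathbb C^N\otimes\mathbb C^N$. Let $f,g$ be real arrays on $[m]$ with average zero. Regard $\delta=\operatorname{tr}_Ef$ and $\sigma=\operatorname{tr}_Pf$ as operators on $P\otimes E$. Then*
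$$\mathbb E\|\operatorname{tr}_E(g\delta g)\|_{\rm HS}^2+\mathbb E\|\operatorname{tr}_E(g\sigma g)\|_{\rm HS}^2\leq CN^{-3}\|f\|_6^2\|g\|_6^4, \tag{5}$$
$$\mathbb E\|\operatorname{tr}_E(g\sigma)\|_{\rm HS}^2\leq CN^{-3}\|f\|_4^2\|g\|_4^2, \tag{6}$$
$$|\mathbb E\operatorname{Tr}(g\delta g\delta)|+|\mathbb E\operatorname{Tr}(g\sigma g\sigma)|\leq CN^{-2}\|f\|_4^2\|g\|_4^2 . \tag{7}$$

*Proof.* Up to a power of $N$, each quantity is a contraction of $q$ traceless operators $f_1,\dots,f_q$, along a permutation $\alpha$ on the $P$ legs and a permutation $\beta$ on the $E$ legs. By Hölder's inequality, the Weingarten term indexed by $(\omega,\tau)$ is at most
$$CN^{2q-|\omega^{-1}\alpha|-|\omega^{-1}\beta|-2|\omega^{-1}\tau|-2|\tau|}\prod_j\|f_j\|_q\leq CN^{2q-\Lambda_\alpha-\Lambda_\beta}\prod_j\|f_j\|_q,$$
where $\Lambda_\alpha=|\tau|+|\tau^{-1}\alpha|$. The term vanishes if $\tau$ has a fixed point.

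Let $o_\alpha$ be the number of orbits of the group generated by $\tau$ and $\alpha$. Nonnegativity of the genus gives $\Lambda_\alpha\geq2(q-o_\alpha)-|\alpha|$, and likewise for $\beta$. We claim the following bounds.

| Quantity | $q$ | $\alpha$ | $\beta$ | Prefactor | $\Lambda_\alpha+\Lambda_\beta$ |
|---|---|---|---|---|---|
| first in (5) | 6 | $(123456)$ | $(13)(46)$ | $N^{-4}$ | $\geq11$ |
| second in (5) | 6 | $(1346)$ | $(123)(456)$ | $N^{-4}$ | $\geq11$ |
| (6) | 4 | $(14)$ | $(12)(34)$ | $N^{-4}$ | $\geq7$ |
| first in (7) | 4 | $(1234)$ | $(13)$ | $N^{-2}$ | $\geq8$ |

In the first row, $o_\beta\leq2$ gives $5+6$. Otherwise $\tau=(13)(25)(46)$, which is crossing and gives at least $7+4$.

In the second row $o_\alpha,o_\beta\leq2$. If $o_\alpha=2$, then $\tau$ swaps $2$ and $5$, so $o_\beta=1$. Thus $o_\alpha+o_\beta\leq3$, which gives the bound. The third row is the same, with $2$ and $3$ swapped.

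In the last row, $o_\beta=1$ gives $3+5$. Otherwise $\tau=(13)(24)$, which gives $5+3$. The second quantity in (7) follows by exchanging $P$ and $E$. ∎

### 4.3 A flow that preserves inertia

The next proposition uses stochastic characteristics, a method known from local laws for random matrices [20]. It is related to the intrinsic freeness estimates of [21]. We need an exact eigenvalue count, so we give a direct proof.

On $\mathbb C^2\otimes\mathbb C^n\otimes\mathbb C^D$, let
$$H=\begin{pmatrix}0&G\\G^*&0\end{pmatrix},\qquad \Phi(V)=\mathbb E[HVH]=\begin{pmatrix}\operatorname{tr}_nV_{22}&0\\0&\operatorname{tr}_nV_{11}\end{pmatrix},$$
where $G$ is a Ginibre matrix acting on $\mathbb C^n$.

**Proposition 4.4.** *Fix $0<b<1$ and $0<\varepsilon<1/200$. Let $n,D$ grow at most polynomially in $N$. Let $L_0$ be a deterministic invertible Hermitian matrix with*
$$\|L_0^{-1}\|\leq B,\qquad \|\Phi(L_0^{-2})\|\leq b,\qquad DB^2/n\leq N^{-1/4}.$$
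*Put $L_*=L_0+\Phi(L_0^{-1})-H$, and let $v$ be a deterministic unit vector. With probability tending to one, uniformly in $L_0$ and $v$,*
$$\operatorname{neg}L_*=\operatorname{neg}L_0,\qquad \|L_*^{-1}\|\leq2N^\varepsilon B,\qquad |\langle v,(L_*^{-1}-L_0^{-1})v\rangle|\leq N^{-1/10}B .$$

*Proof.* Let $H_t$ be the matrix Brownian motion with $H_1=H$. Solve
$$L_t=L_0-H_t+\int_0^t\Phi(M_s)\,ds,\qquad M_t=L_t^{-1},$$
up to the first time $t_*$ at which $t=1$, or $\|M_t\|=N^\varepsilon B$, or $\|\Phi(M_t^2)\|=1/(1-b)$. All processes are stopped at $t_*$. Since $dH\,V\,dH=\Phi(V)\,dt$, Itô's formula gives
$$dM=M\,dH\,M,\qquad d(M^2)=M^2\,dH\,M+M\,dH\,M^2+M\Phi(M^2)M\,dt . \tag{8}$$

*The norm of $M$.* For Hermitian $M,V$, even $q$ and $0\le j\le q-2$, one has $\operatorname{Tr}(M^jVM^{q-2-j}V)\leq\operatorname{Tr}(M^{q-2}V^2)$. The drift of $\operatorname{Tr}M^q$ is therefore at most
$$q^2\operatorname{Tr}\big(M^q\Phi(M^2)\big)\leq\frac{q^2}{1-b}\operatorname{Tr}M^q .$$
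By Gronwall's inequality, $\mathbb E\operatorname{Tr}M_{t_*}^q\leq C_qnDB^q$. Taking $q$ large shows that $\|M_{t_*}\|<N^\varepsilon B$ with probability tending to one.

*The partial traces.* Let $Z_1=\Phi(M_t)-\Phi(M_0)$, and let $Z_2$ be the martingale part of $\Phi(M_t^2)$. For Hermitian $V$, the quadratic variation of $\operatorname{Tr}(V\,dH)$ has rate at most $2D\|V\|_{\rm HS}^2/n$.

Given a unit vector $\phi\in\mathbb C^D$, let $\Pi$ be the projection onto $\mathbb C^n\otimes\phi$ in one of the two blocks. The corresponding quadratic form of $dZ_1$ is $n^{-1}\operatorname{Tr}(M\Pi M\,dH)$. For $dZ_2$, replace $M\Pi M$ by $M\Pi M^2+M^2\Pi M$. Before $t_*$,
$$\|M\Pi M^j\|_{\rm HS}^2\leq\|M\|^{2j}\operatorname{Tr}(\Pi M^2)\leq Cn\|M\|^{2j}.$$
So the quadratic forms of $Z_j$ have quadratic variation at most $CD(N^\varepsilon B)^{2j}/n^2$. Apply the exponential martingale inequality on a $1/4$-net of at most $9^{2D}$ vectors $\phi$. With probability tending to one,
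$$\sup_t\|Z_1\|\leq CN^{2\varepsilon}DB/n,\qquad \sup_t\|Z_2\|\leq CN^{3\varepsilon}DB^2/n=o(1). \tag{9}$$

*Conclusion.* Put $y(t)=\|\Phi(M_t^2)\|$. Positivity of $\Phi$, together with (8) and (9), gives $y(t)\leq b+o(1)+\int_0^ty(s)^2ds$. Hence $y(t)\leq b/(1-b)+o(1)$, and neither stopping bound is reached.

Thus $t_*=1$. The continuous path $L_t$ stays invertible, so $\operatorname{neg}L_1=\operatorname{neg}L_0$. Also $L_1-L_*=\int_0^1Z_1\,dt$, so $\|M_1\|\,\|L_1-L_*\|\leq CN^{3\varepsilon-1/4}$. This proves the first two claims and gives $\|M_1-L_*^{-1}\|\leq CN^{4\varepsilon-1/4}B$.

Finally, the martingale $\langle v,M_tv\rangle$ has quadratic variation at most $2D(N^\varepsilon B)^4/n\leq2N^{4\varepsilon-1/4}B^2$. Chebyshev's inequality proves the last claim. ∎

## 5 Main result: the top of the spectrum of star graph states

Take $w$ independent Airy point processes $(\mathfrak a^{(i)}_k)_{k\geq1}$. Let $\chi_1\geq\chi_2\geq\cdots$ be the decreasing rearrangement of all the sums
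$$\mathfrak a^{(1)}_{k_1}+\dots+\mathfrak a^{(w)}_{k_w}.$$
In particular, $\chi_1$ is a sum of $w$ independent GUE Tracy–Widom variables. Put
$$K_w=4^w\theta_w,\qquad a_w=1-\theta_w'/\theta_w\in(0,1).$$

**Theorem 5.1.** *Fix $w\geq2$ and $\ell\geq3$. Let $\rho$ be the marginal of Section 2.2, with eigenvalues $\lambda_1(\rho)\geq\lambda_2(\rho)\geq\cdots$, and let $N\to\infty$.*

1. *For any indices $j_k$ with $(k-1)N^\ell<j_k\leq kN^\ell$,*
$$\frac{(2N^2)^{2/3}}{a_w}\Big(\frac{N^X\lambda_{j_k}(\rho)}{K_w}-1\Big)\longrightarrow\chi_k$$
*in law, jointly over any finite set of values of $k$.*
2. *Let $\Pi_1$ be the spectral projection of the $N^\ell$ largest eigenvalues. There are random unit vectors $\zeta_i\in S_i$ such that, for every deterministic unit vector $e\in S_0$,*
$$\|\Pi_1(\zeta_1\otimes\dots\otimes\zeta_w\otimes e)\|^2\longrightarrow a_w\quad\text{in probability}.$$

For $w=2$, Lemma 2.1 gives $a_2=(7-2\pi)/(4-\pi)\approx0.835$. The law of $\chi_1$ is not an affine image of the Tracy–Widom law, since its skewness is smaller by a factor $\sqrt w$.

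The proof treats the randomness in three stages: the eigenvalues of the $W_i$, then their eigenvectors, and finally $G_0$.

### 5.1 The eigenvalues of the satellites

Let $\lambda_{i,1}\geq\lambda_{i,2}\geq\cdots$ be the eigenvalues of $W_i$, and let $t_1\geq t_2\geq\cdots$ be those of $W$. By Theorem 4.1,
$$\chi_k^N:=(2m)^{2/3}(t_k/4^w-1)\longrightarrow\chi_k \tag{10}$$
jointly in law. Each $\chi_k$ has an atomless law. Almost surely $\chi_1>\chi_2$ and $\chi_k\to-\infty$.

Fix $y\in\mathbb R$ and set
$$h=y(2m)^{-2/3},\qquad z=4^w(1+h),\qquad R=W(z-W)^{-1},\qquad \theta=1+\operatorname{tr}R .$$
Fix $\varepsilon>0$, sufficiently small in terms of $w$. With probability tending to one:

- the Kolmogorov distances in Theorem 4.1 are at most $N^{-2+\varepsilon}$;
- $\lambda_{i,1}\leq4+N^\varepsilon m^{-2/3}$ for all $i$;
- $\operatorname{dist}(z,\operatorname{spec}W)\geq N^{-\varepsilon}m^{-2/3}$.

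We condition on eigenvalues with these properties. The eigenvectors $\xi_{i,k}$ still form independent Haar bases, and $R$ is an array in the sense of Section 4.2.

We write $U\lesssim V$ if $U\leq N^{C\varepsilon}V$ with conditional probability tending to one, uniformly in the conditioning, where $C$ depends only on $w$. An operator of norm $\lesssim V$ is denoted $\tilde O(V)$.

Put $d_k=(k/m)^{2/3}$ and $d(\mathbf k)=\max_id_{k_i}$. Since $\pi^{(1)}([4-x,4])\leq Cx^{3/2}$, the first two properties give
$$\prod_i\lambda_{i,k_i}\leq4^w-c\,d(\mathbf k)+CN^\varepsilon m^{-2/3}. \tag{11}$$
Using the third property when $d(\mathbf k)=O(N^\varepsilon m^{-2/3})$, we obtain
$$|R(\mathbf k)|\lesssim1/d(\mathbf k). \tag{12}$$
The average of $d_k^{-3/2}$ over $k\leq m$ is $O(\log m)$, and $d(\mathbf k)^3\geq(d_{k_1}d_{k_2})^{3/2}$. Hence
$$\operatorname{avg}_{\mathbf k}d(\mathbf k)^{-3}\lesssim1,\qquad \|R\|_3\lesssim1,\qquad \|R\|\lesssim N^{4/3}. \tag{13}$$

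**Lemma 5.2.** *We have $\operatorname{tr}R^2\leq\theta_w'+o(1)$, and*
$$x:=z\theta=K_w\big(1+a_wh+o(m^{-2/3})\big).$$

*Proof.* Let $p_0=\lceil N^{3/4}\rceil$. We use the identities
$$R=\sum_{p=1}^{p_0}(W/z)^p+(W/z)^{p_0}R,\qquad R^2=\sum_{p=2}^{p_0}(p-1)(W/z)^p+(W/z)^{p_0}(p_0R+R^2).$$
By (11), the array $(W/z)^{p_0}$ is at most $Ce^{-cp_0d(\mathbf k)}$. By (12) and (13), the two remainders have normalized traces $\tilde O(p_0^{-2})$ and $\tilde O(p_0^{-1})$.

The Kolmogorov bound gives $\operatorname{tr}(W_i/4)^p=\mathrm{Cat}_p4^{-p}+\tilde O(N^{-2})$, uniformly in $p\leq p_0$. Multiply over $i$, use $\mathrm{Cat}_p4^{-p}=O(p^{-3/2})$, and expand $(1+h)^{-p}=1-ph+O(p^2h^2)$. This yields
$$\theta=\theta_w-h\theta_w'+\tilde O(N^{-3/2}),$$
as well as the bound on $\operatorname{tr}R^2$. ∎

### 5.2 The matrix-valued self-consistent equation

The partial trace $\operatorname{tr}_ER$ is scalar only up to an error of order $N^{-1}$. We cancel this error by a perturbation acting on $P$.

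**Lemma 5.3.** *There is a Hermitian operator $\delta$ on $P$, depending only on the $W_i$, with $\|\delta\|\lesssim N^{-1}$ and the following properties. With probability tending to one, $F=zJ^{-1}-1-\delta$ is invertible and*

1. *$\operatorname{neg}F=\#\{k:t_k>z\}$ and $\|F^{-1}\|\lesssim N^{4/3}$;*
2. *$\|\operatorname{tr}_EF^{-2}\|\leq1/5$;*
3. *$(1+\delta)^{-1}+\operatorname{tr}_EF^{-1}=\theta+\tilde O(N^{-3/2})$;*
4. *$\langle\Sigma^{1/2}\xi,F^{-1}\Sigma^{1/2}\xi\rangle=(1+o(1))\,t_1/(z-t_1)$, where $\xi=\bigotimes_i\xi_{i,1}$.*

*Proof.* **Step 1: the choice of $\delta$.** Fix a satellite $i$, and let $\mathbf j$ range over the indices of the other satellites. Write $R=\sum_{\mathbf j}R_{\mathbf j}\otimes\Xi_{\mathbf j}$, where $R_{\mathbf j}$ is a function of $W_i$ and $\Xi_{\mathbf j}$ is a product of rank-one projections.

Let $d'$ be the largest $d_k$ among the entries $k$ of $\mathbf j$. Summing (12) gives
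$$\|R_{\mathbf j}\|\lesssim1/d',\qquad \|R_{\mathbf j}\|_1\lesssim1,\qquad \|R_{\mathbf j}\|_q^q\lesssim(d')^{3/2-q}\quad(q=2,6).$$
Therefore
$$\operatorname{avg}_{\mathbf j}\big(\|R_{\mathbf j}\|_6^2+\|R_{\mathbf j}\|\,\|R_{\mathbf j}\|_2^2\big)\lesssim1 . \tag{14}$$
By (4), all operators $V_{\mathbf j}$ on $P_i\otimes E_i$ satisfy
$$\Big\|\operatorname{tr}_E\sum_{\mathbf j}V_{\mathbf j}\otimes\Xi_{\mathbf j}\Big\|\lesssim\operatorname{avg}_{\mathbf j}\|\operatorname{tr}_{E_i}V_{\mathbf j}\| . \tag{15}$$
For the same reason, $\|\operatorname{tr}_Eg\|\lesssim\operatorname{tr}g$ for every nonnegative array $g$.

Let $f_i=R_{\{i\}}$ be the first-order component of $R$. By (12), $\|f_i\|\lesssim1$. Put $b_i=\operatorname{avg}_{\mathbf j}(\operatorname{tr}R_{\mathbf j})^2$, so that $b_i\leq\operatorname{tr}R^2<1/5$. Define
$$\delta_i=\frac{\operatorname{tr}_{E_i}f_i}{1-b_i},\qquad \delta=\sum_i\delta_i,\qquad \sigma_i=\operatorname{tr}_{P_i}W_i^\circ .$$
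Lemma 4.2, and its version with $P$ and $E$ exchanged, give $\|\delta_i\|,\|\sigma_i\|\lesssim N^{-1}$. Also $\Sigma_i=1+\sigma_i+\tilde O(N^{-2})$. Since $\delta$ commutes with $\Sigma$,
$$F=\Sigma^{1/2}(R^{-1}-\Delta)\Sigma^{1/2},\qquad \Delta=(1+\delta)\Sigma^{-1}-1=\sum_i(\delta_i-\sigma_i)+\Delta', \tag{16}$$
where $\Delta'$ is Hermitian and $\|\Delta'\|\lesssim N^{-2}$.

**Step 2: a relative bound.** We claim that
$$\big\||R|^{1/2}\Delta|R|^{1/2}\big\|\lesssim N^{-1/6}. \tag{17}$$
For $\Delta'$ this follows from (13). For $\delta_i$, let $\Omega=\sum_kd_k^{-1}\xi_{i,k}\xi_{i,k}^*$. By (12), it suffices to bound $\Omega^{1/2}\delta_i\Omega^{1/2}$.

Split $\Omega=\Omega_1+\Omega_2$, where $\Omega_1$ contains the indices $k\leq N^{3/2}$. Then
$$\|\Omega\|=N^{4/3},\qquad \|\Omega_2\|\leq N^{1/3},\qquad \operatorname{tr}\Omega_1\leq CN^{-1/6},\qquad \|\Omega_1\|_4^2\leq CN^{5/3}.$$
The blocks involving $\Omega_2$ have norm $\lesssim N^{-1}N^{2/3}N^{1/6}=N^{-1/6}$. For the remaining block,
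$$\|\Omega_1^{1/2}\delta_i\Omega_1^{1/2}\|_{\rm HS}^2\leq\operatorname{Tr}(\Omega_1^\circ\delta_i\Omega_1^\circ\delta_i)+2m(\operatorname{tr}\Omega_1)^2\|\delta_i\|^2 .$$
By (7) and Lemma 4.2, the right side has expectation $\tilde O(N^{-1/3})$. Markov's inequality, applied to the left side, gives the required bound. The same argument applies to $\sigma_i$, and (17) follows.

Consequently,
$$\hat R:=(R^{-1}-\Delta)^{-1}=|R|^{1/2}Q|R|^{1/2},\qquad Q=\operatorname{sgn}R+\tilde O(N^{-1/6}). \tag{18}$$
Together with (16), this proves items 1 and 4.

**Step 3: second-order terms.** We next show that
$$\|\operatorname{tr}_E(R\Delta|R|\Delta R)\|\lesssim N^{-2}. \tag{19}$$
By convexity, the $2w+1$ summands of $\Delta$ may be treated separately. For $\delta_i$ and $\sigma_i$, (15) gives the bound $N^{-2}\operatorname{avg}_{\mathbf j}\|R_{\mathbf j}\|\,\|R_{\mathbf j}\|_2^2$, to which (14) applies. For $\Delta'$ the bound is $\|\Delta'\|^2\|R\|\,\|\operatorname{tr}_ER^2\|\lesssim N^{-8/3}$.

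We use the Cauchy–Schwarz inequality
$$\|\operatorname{tr}_E(UV)\|\leq\|\operatorname{tr}_EUU^*\|^{1/2}\,\|\operatorname{tr}_EV^*V\|^{1/2}. \tag{20}$$
We have $\hat R-R=R\Delta\hat R$, and $\hat R^2\leq4\|R\|\,|R|$ by (18). So (19) gives $\|\operatorname{tr}_E(\hat R-R)^2\|\lesssim N^{-2/3}$. Moreover, (4) and (13) give
$$\|\operatorname{tr}_ER^2-\operatorname{tr}R^2\|\lesssim N^{-1}\big(\|R\|\operatorname{tr}|R|^3\big)^{1/2}\lesssim N^{-1/3}.$$
Hence $\|\operatorname{tr}_E\hat R^2\|\leq\theta_w'+o(1)$. Because $\Sigma$ acts on $E$, we have $\operatorname{tr}_EF^{-2}\leq\|\Sigma^{-1}\|^2\operatorname{tr}_E\hat R^2$. This proves item 2.

**Step 4: first-order terms.** Put $Z=\Sigma^{-1}-1=-\sum_i\sigma_i+\tilde O(N^{-2})$, an operator on $E$. Then
$$\operatorname{tr}_EF^{-1}=\operatorname{tr}_E(\hat R\Sigma^{-1})=\operatorname{tr}_E\big(R+R\Delta R+RZ+R\Delta\hat R\Delta R+R\Delta\hat RZ\big).$$
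The last two terms are $\tilde O(N^{-2})$, by (18), (19), (20) and $\operatorname{tr}_E(Z|R|Z)\leq\|Z\|^2\operatorname{tr}_E|R|$. The remainders of order $N^{-2}$ in $\Delta$ and $Z$ also contribute $\tilde O(N^{-2})$. By (4),
$$\operatorname{tr}_ER=\operatorname{tr}R+\sum_i(1-b_i)\delta_i+\tilde O(N^{-2}). \tag{21}$$

For the other terms, substitute $R_{\mathbf j}=\operatorname{tr}R_{\mathbf j}+R_{\mathbf j}^\circ$. We get
$$\operatorname{tr}_{E_i}(R_{\mathbf j}\delta_iR_{\mathbf j})=(\operatorname{tr}R_{\mathbf j})^2\delta_i+(\operatorname{tr}R_{\mathbf j})\big(\delta_i\operatorname{tr}_{E_i}R_{\mathbf j}^\circ+(\operatorname{tr}_{E_i}R_{\mathbf j}^\circ)\delta_i\big)+\operatorname{tr}_{E_i}(R_{\mathbf j}^\circ\delta_iR_{\mathbf j}^\circ).$$
The middle term is $\tilde O(N^{-2}\|R_{\mathbf j}\|_2^2)$ by (4). The last term has expected norm $\tilde O(N^{-3/2}\|R_{\mathbf j}\|_6^2)$ by (5). Average over $\mathbf j$, and apply (14), (15) and Markov's inequality. These two terms then contribute $\tilde O(N^{-3/2})$.

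The array $\mathbf j\mapsto(\operatorname{tr}R_{\mathbf j})^2$ is $\tilde O(1)$, so its partial trace is $b_i+\tilde O(N^{-1})$ by (4). Therefore
$$\operatorname{tr}_E(R\delta_iR)=b_i\delta_i+\tilde O(N^{-3/2}). \tag{22}$$

Make the same substitution in $\operatorname{tr}_E(R\sigma_iR)$ and $\operatorname{tr}_E(R\sigma_i)$. The terms without $R_{\mathbf j}^\circ$ vanish, because $\operatorname{tr}\sigma_i=0$. The others are covered by (5) and (6), and contribute $\tilde O(N^{-3/2})$.

Adding (21) and (22) gives
$$\operatorname{tr}_EF^{-1}=\operatorname{tr}R+\delta+\tilde O(N^{-3/2}).$$
Since $(1+\delta)^{-1}=1-\delta+\tilde O(N^{-2})$, item 3 follows. ∎

### 5.3 The central vertex

*Proof of Theorem 5.1.* Condition on satellites for which Lemma 5.3 holds. Apply Proposition 4.4 with $\mathbb C^n=E\otimes S_0$, $\mathbb C^D=P$, $G=G_0$ and
$$L_0=\begin{pmatrix}F/2&0\\0&2(1+\delta)^{-1}\end{pmatrix}.$$
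We may take $b=4/5$ and $B=N^{4/3+C\varepsilon}$. Since $\ell\geq3$,
$$DB^2/n=N^{8/3-\ell+2C\varepsilon}\leq N^{-1/4}.$$
By item 3 of the lemma, $L_*=L+\tilde O(N^{-3/2})$, where
$$L=\begin{pmatrix}zJ^{-1}/2&-G_0\\-G_0^*&2\theta\end{pmatrix}.$$
As $\|L_*^{-1}\|\lesssim N^{4/3}$, the matrices $L$ and $L_*$ have the same inertia, and $\|L^{-1}-L_*^{-1}\|=o(N^{4/3})$.

The Schur complement of the lower block of $L$ is
$$\frac{xJ^{-1}-G_0G_0^*}{2\theta}=\frac{A^{-1}(x-Y)(A^*)^{-1}}{2\theta}. \tag{23}$$
The operator $F$ acts trivially on $S_0$, which has dimension $N^\ell$. We conclude that, with probability tending to one,
$$\#\{\text{eigenvalues of }Y\text{ above }x\}=N^\ell\,\#\{k:t_k>z\}. \tag{24}$$

Apply (24) for all $y$ in a finite grid of mesh $\kappa$ covering $[-1/\kappa,1/\kappa]$. Let $N\to\infty$ and then $\kappa\to0$. Lemma 5.2 and the tightness in (10) give
$$\lambda_j(Y)=K_w\Big(1+a_w(2m)^{-2/3}\big(\chi_k^N+o_{\mathbb P}(1)\big)\Big), \tag{25}$$
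uniformly for $(k-1)N^\ell<j\leq kN^\ell$. By (2), the same holds for $N^X\rho$. This proves part 1.

For part 2, put $\zeta_i=G_i\xi_{i,1}/\sqrt{\lambda_{i,1}}$ and $\zeta=\zeta_1\otimes\dots\otimes\zeta_w\otimes e$. The vector
$$A^{-1}\zeta=t_1^{-1/2}\,\Sigma^{1/2}\xi\otimes e$$
has bounded norm and does not depend on $G_0$. Use it, placed in the first block, in the last estimate of Proposition 4.4. By (23) and item 4 of Lemma 5.3,
$$\langle\zeta,(x-Y)^{-1}\zeta\rangle=\frac{1+o(1)}{\theta(z-t_1)}+o(m^{2/3}). \tag{26}$$

This holds at all grid points simultaneously, so we may choose $y\in[\chi_1^N+\kappa,\chi_1^N+2\kappa]$ whenever this interval lies in the range of the grid. By (25), for $j\leq N^\ell$,
$$x-\lambda_j(Y)=a_w\theta(z-t_1)\,(1+o_{\mathbb P}(1)).$$
Multiply (26) by $a_w\theta(z-t_1)$ and expand the left side in eigenvectors of $Y$. The eigenvalues outside the first cluster contribute $O(\kappa/(\chi_1^N-\chi_2^N))$. Letting $N\to\infty$ and then $\kappa\to0$ shows that the weight of $\zeta$ on the first cluster tends to $a_w$ in probability.

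The gap below this cluster has order $N^{-4/3}$ in probability. The perturbation (2) therefore changes its spectral projection by $o_{\mathbb P}(1)$ in norm, which completes the proof. ∎

## 6 Concluding remarks

Every law in $\mathcal E$ carries an integer $r$ that fixes its edge exponent. For the stars of Theorem 5.1, the same integer counts the independent Tracy–Widom variables in the fluctuations of the min-entropy. Although the centre couples all the satellites, the dominant Schmidt vectors keep a macroscopic component along a product vector. Its weight $a_w$ is also the coefficient of the fluctuations.

The assumption $\ell\geq3$ was used twice. Replacing the central unitary by a Gaussian matrix in (2) requires $\ell>4/3$, and Proposition 4.4 requires $\ell>8/3$. We expect the theorem to remain true for $\ell=1,2$, but have not proved this.

Two further questions remain open. The first concerns the fluctuations of other graph states, in particular on the two sides of the threshold in Corollary 3.2. The second is whether the edge exponent is a multiple of $3/2$ for every Hasse diagram. Diagrams that are not series–parallel lie outside the recursion of Theorem 3.1.
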